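\documentclass[a4paper,reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fl}{\mathrm{flat}}
\newcommand{\hf}{\text{\rm h-flat}}
\renewcommand{\tilde}{\widetilde}

\begin{document}

\title[Stability of the GOE and ${\rm Airy}_{2\to1}$ limits]{Stability of the GOE and ${\rm Airy}_{2\to1}$ limits\\ of exponential last passage percolation\\ via Busemann functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
With i.i.d.\ exponential waiting times, the point-to-line and point-to-half-line last passage times converge to the Tracy--Widom GOE distribution and to the one-point marginal of the ${\rm Airy}_{2\to1}$ process. We determine, up to a logarithmic factor, how large a change of the waiting times these limits always withstand. For paths of length $2N$, both limits persist when the mean at each site $v$ is multiplied by any deterministic factor $1+\eps_v>0$, provided that $\sum_v\eps_v^2\log^5(\e+1/|\eps_v|)=o(N^{1/3})$. For every $c>0$ they can fail with $\sum_v\eps_v^2\le cN^{1/3}$, and any larger order of magnitude is enough to turn both into the GUE distribution after recentering. The proof goes through a ballot estimate for the Busemann process.
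\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This note asks how far two limit theorems for directed last passage percolation extend beyond the exactly solvable model. Bisi and Zygouras~\cite{BZ19} derived the GOE and ${\rm Airy}_{2\to1}$ limits from integrals of symplectic Schur functions; for earlier derivations in related models see \cite{BR01,Sa05,BFS08}. Their exact formulae allow a $2N$-parameter family of rates, and their asymptotics concern constant rates. We let the rate vary freely from site to site, and find the size of the perturbation at which the limits can first be lost.

We begin with the model. Let $\{W_v\colon v\in\Z^2\}$ be independent exponential variables of mean one. Paths take steps $e_1=(1,0)$ and $e_2=(0,1)$. For an array $h$ we write $h(\pi):=\sum_{v\in\pi}h_v$. There are two geometries.
\begin{enumerate}
\item[(i)] The \emph{point-to-line} time $\tau^{\fl}_n$ is the maximum of $W(\pi)$ over the set $\Pi_n$ of paths that start at $(1,1)$ and have $n$ vertices.
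\item[(ii)] The \emph{point-to-half-line} time $\tau^{\hf}_n$ is the maximum over those paths in $\Pi_n$ whose last vertex $(i,j)$ has $i\le j$.
\end{enumerate}
Theorems 1.1 and 1.2 of \cite{BZ19}, with $\gamma=1/2$, say that for all real $r$
\begin{align}
\P\big(\tau^{\fl}_{2N}\le 4N+rN^{1/3}\big)&\longrightarrow F_1(2^{-2/3}r),\label{eq:flat}\\
\P\big(\tau^{\hf}_{2N}\le 4N+rN^{1/3}\big)&\longrightarrow F_{2\to1}(2^{-4/3}r).\label{eq:half}
\end{align}
Here $F_1$ is the Tracy--Widom GOE distribution and $F_{2\to1}$ is the marginal of the ${\rm Airy}_{2\to1}$ process at the origin.

We now state our results. Passage times in another array $\tilde W$, which may depend on $N$, carry a tilde. Sums over $v$ run over the sites that the paths can visit. We put
\[
\ell(x):=\log(\e+1/x),
\]
and read $x^2\ell(x)^k$ as $0$ at $x=0$.

\begin{theorem}\label{thm:stable}
Let $\eps_v\ge0$ be deterministic. Let $\tilde W$ be any random array, defined on the same probability space as $W$, such that $|\tilde W_v-W_v|\le\eps_v(1+W_v)$ for all $v$. Put $\cE:=\sum_v\eps_v^2\,\ell(\eps_v)^5$. Then, in both geometries and with an absolute constant $C$,
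\begin{equation}\label{eq:main}
\E\,|\tilde\tau_{2N}-\tau_{2N}|\le C\big(\cE+N^{1/6}\cE^{1/2}\big).
\end{equation}
In particular, \eqref{eq:flat} and \eqref{eq:half} hold for $\tilde W$ whenever $\cE=o(N^{1/3})$.
\end{theorem}

The new waiting times need not be exponential or independent. Our examples show that the order $N^{1/3}$ cannot be improved, and that the square is the correct power of $\eps_v$ at every size between $N^{-2/3}$ and $1$.

\begin{theorem}\label{thm:examples}
Consider independent exponential waiting times with mean $1+\delta_N$ on a deterministic set $S_N$ and mean one elsewhere.
\begin{enumerate}
\item[(i)] Let $c>0$, and let $\delta_N\in(0,1]$ satisfy $\delta_NN^{2/3}\to\infty$. There are sets $S_N$ with $|S_N|\delta_N^2\le cN^{1/3}$ for which both \eqref{eq:flat} and \eqref{eq:half} fail.
\item[(ii)] Let $\omega_N\to\infty$. There are $S_N$, $\delta_N$ and constants $b_N$, with $|S_N|\delta_N^2\le\omega_NN^{1/3}$ for large $N$, such that in both geometries $(\tilde\tau_{2N}-b_N)/(2^{4/3}N^{1/3})$ converges in law to the Tracy--Widom GUE distribution.
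\end{enumerate}
\end{theorem}

For instance, the means can be raised by $N^{-1/2}$ on any set of $o(N^{4/3}/\log^5N)$ sites, but not on every set of $cN^{4/3}$ sites. The two theorems identify the critical exponent for every power sum.

\begin{corollary}\label{cor:lp}
Fix $p>0$, and let the waiting times be independent and exponential with deterministic means $1+\eps_v$, where $-1<\eps_v\le1$. Then \eqref{eq:flat} and \eqref{eq:half} hold if
\[
\sum_v|\eps_v|^p=
\begin{cases}
o(N^{1/3}) & \text{for } p<2,\\
o\big(N^{(5-2p)/3}/\log^5N\big) & \text{for } p\ge2.
\end{cases}
\]
For $p<2$ the condition cannot be relaxed to $\sum_v|\eps_v|^p\le cN^{1/3}$, for any $c>0$. For $p\ge2$ the exponent $(5-2p)/3$ cannot be increased.
\end{corollary}

The proof also gives a lower bound on the weight lost by a path whose position is predictable.

\begin{theorem}\label{thm:dual}
Let $\pi$ be a random element of $\Pi_n$, depending on $W$ in any way, and let $p_v:=\P(v\in\pi)$. Then, with an absolute constant $c>0$,
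\[
2n-\E\,W(\pi)\ \ge\ c\sum_v p_v^2\,\ell(p_v)^{-3}-2n^{1/3}.
\]
\end{theorem}

We do not know whether the logarithms in these statements can be removed.

For perturbations without structure, we know of only two earlier criteria, both elementary. One asks that the total change along every path be $o(N^{1/3})$. The other asks that $\sum_v\eps_v^2\to0$, so that the two exponential environments are close in total variation. Theorem~\ref{thm:stable} raises the latter bound from $o(1)$ to $N^{1/3-o(1)}$. Much more is known for special perturbations. Rates of the form $a_i+b_j$ keep the point-to-point model solvable~\cite{BP08}. A defect along the diagonal is the slow bond problem: any fixed strength changes the time constant~\cite{BSS14}, but by less than any power of the strength~\cite{SSZ24}. The last paper is the closest to ours, since it controls the time that nearly optimal paths spend on the diagonal. For that set it gives more than our bound, which has to cover all sets at once.

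Our method is to bound the probability that a given edge lies on some path losing at most $\mu$ per step, at all scales, against a Busemann function. We show that this probability is $O(\mu\log(1/\mu))$. For exact geodesics the corresponding question is the midpoint problem; see \cite{BBS20,BBB23}. From Bal\'azs, Busani and Sepp\"al\"ainen~\cite{BBS20} we take the idea of comparing with two independent random walks, one on each side of the edge. Since our paths are only nearly optimal, we need a pair of walks for every dyadic scale. We handle them together by means of the joint law of the Busemann functions, due to Fan and Sepp\"al\"ainen~\cite{FS20}. A maximal inequality then yields Proposition~\ref{prop:LT}, which is similar in form to the Lieb--Thirring bound for a single eigenvalue.

\medskip
\noindent{\bf Organization of the paper}: Section~\ref{sec:ballot} proves the ballot estimate, and Section~\ref{sec:deficit} applies it to nearly optimal paths. Theorems~\ref{thm:stable} and~\ref{thm:dual} are proved in Section~\ref{sec:stable}. Section~\ref{sec:examples} contains the examples and the proof of Corollary~\ref{cor:lp}. In Sections~\ref{sec:ballot}--\ref{sec:stable}, $C$ and $c$ are positive absolute constants that may change from line to line.

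\section{From Busemann functions to a ballot estimate}\label{sec:ballot}

We first collect the published results that we use. For $u\le v$ let $T(u,v)$ be the largest weight of a path from $u$ to $v$, both ends included. Suppose that the rectangle with corners $u,v$ has $m\times m'$ sites, with $1/200\le m/m'\le200$. By \cite[Prop.~1.4]{J00} and \cite[Thm.~2]{LR10},
\begin{equation}\label{eq:LR}
\P\Big(\big|T(u,v)-(\sqrt m+\sqrt{m'})^2\big|\ge sm\Big)\le C\e^{-cs^{3/2}m},\qquad 0<s\le1 .
\end{equation}

Next we recall the queueing maps. Let $X$ and $Y$ be positive sequences indexed by $\Z$, whose Ces\`aro means at $-\infty$ exist, that of $X$ being larger. Define
\[
Q_k:=Y_k+\max_{l\le k}\sum_{i=l+1}^k(Y_{i-1}-X_i),
\]
so that $Q_k=Y_k+(Q_{k-1}-X_k)_+$, and put
\begin{equation}\label{eq:queue}
D(X,Y)_k:=Y_k+(X_k-Q_{k-1})_+,\qquad R(X,Y)_k:=X_k\wedge Q_{k-1}.
\end{equation}
We say that $D(X,Y)$ is obtained by \emph{passing $X$ through $Y$}. The \emph{past} of a sequence is its restriction to $k\le0$, and its \emph{future} is its restriction to $k\ge1$. An \emph{$a$-sequence} is an i.i.d.\ sequence of exponential variables of rate $a$. The following facts are in \cite[Sec.~4 and App.~B]{FS20}.
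\begin{enumerate}
\item[(Q1)] (Burke property.) Let $X$ be an $a$-sequence and $Y$ an independent $b$-sequence, with $a<b$. Then $D(X,Y)$ is an $a$-sequence and $R(X,Y)$ is an independent $b$-sequence. The variable $Q_0$ is independent of the pair of their pasts.
\item[(Q2)] (Interchange.) If the means of $A,X,Y$ are strictly decreasing in this order, then
\[
D\big(D(A,X),Y\big)=D\big(D(A,R(X,Y)),D(X,Y)\big).
\]
\end{enumerate}

For $a\in(0,1)$ the Busemann function $H^a$ is defined, up to an additive constant, by the almost sure limit
\[
H^a(v)-H^a(v')=\lim\big(T(u,v)-T(u,v')\big)
\]
as $u$ tends to infinity in the direction $-(a^2,(1-a)^2)$. Write $I^a_v:=H^a(v)-H^a(v-e_1)$ and $J^a_v:=H^a(v)-H^a(v-e_2)$. We use three properties; see \cite{Se18} and \cite[Thms.~3.1, 3.2 and 3.4]{FS20}.
\begin{enumerate}
\item[(B1)] We have $H^a(v)=W_v+\max\{H^a(v-e_1),H^a(v-e_2)\}$. The increments $I^a_v$ and $J^a_v$ are functions of the weights at sites $\le v$, and are exponential of rates $a$ and $1-a$. The increments along any path with steps $e_1$ and $-e_2$ are independent.
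\item[(B2)] For $0<a_1<\dots<a_m<1$, the variables $W_v$, $J_v^{a_1}-W_v$, $J_v^{a_2}-J_v^{a_1},\dots,J_v^{a_m}-J_v^{a_{m-1}}$ are independent.
\item[(B3)] For $1>a_1>\dots>a_m>0$, the sequences $(I^{a_j}_{(k,0)})_{k\in\Z}$, $1\le j\le m$, have the joint law of the following sequences $\eta^1,\dots,\eta^m$. Take independent $a_j$-sequences $X^j$, and obtain $\eta^j$ by passing $X^j$ successively through $X^{j-1},\dots,X^1$.
\end{enumerate}
The \emph{$a$-geodesic} from $v$ is the backward path that always moves to the neighbor attaining the maximum in (B1). Two $a$-geodesics coincide after they meet. Since $\E I^a_v>\E W_v$, the law of large numbers shows that an $a$-geodesic does not stay in one row forever.

We need one more independence property. Versions with a single direction on each edge appear in \cite{BBS20} and \cite{Sh23}.

\begin{lemma}\label{lem:indep}
In {\rm(B3)}, let $1\le k<m$. The futures of $\eta^1,\dots,\eta^k$ are jointly independent of the pasts of $\eta^{k+1},\dots,\eta^m$.
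\end{lemma}

\begin{proof}
We use the triangular arrangement of queues from \cite{FS20}. Start with the list $(X^k,\dots,X^1)$. A \emph{swap} replaces two neighbors $(X,Y)$, of which $X$ has the larger mean, by $(R(X,Y),D(X,Y))$. Swap $X^2$ past $X^1$, then $X^3$ past the two resulting sequences, and so on up to $X^k$. By (Q2), a swap does not alter the result of passing a sequence of larger mean through the pair. Hence the sequence that starts as $X^j$ has become $\eta^j$ when it reaches the end of the list. For the same reason, for $i>k$ we obtain $\eta^i$ by passing $X^i$ through $X^{i-1},\dots,X^{k+1}$ and then through the final list.

Let $Z$ be the vector of the variables $Q_0$ of all the swaps. Both $Z$ and the pasts of the final list are functions of the pasts of $X^1,\dots,X^k$. Applying (Q1) at each swap shows that $Z$ is independent of the pasts of the final list. By \eqref{eq:queue} and the recursion for $Q$, the futures of $\eta^1,\dots,\eta^k$ are functions of $Z$ and the futures of $X^1,\dots,X^k$. The pasts of $\eta^{k+1},\dots,\eta^m$ are functions of $X^{k+1},\dots,X^m$ and the pasts of the final list. These two collections are independent.
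\end{proof}

Let $G$ be the Busemann function with $a=1/2$ for the lattice turned by $180^\circ$. Thus
\begin{equation}\label{eq:G}
G(v)=W_v+\max\{G(v+e_1),G(v+e_2)\}.
\end{equation}
The increments $G(v)-G(v+e_i)$ are exponential of rate $1/2$ and are functions of the weights at sites $\ge v$. Put
\[
U^a(k):=H^a(k,0)+G(k,1),\qquad S_k:=G(k-1,1)-G(k,1).
\]
Then $U^a(k)-U^a(k-1)=I^a_{(k,0)}-S_k$, and $S$ is a $\frac12$-sequence independent of all the $I^a_{(k,0)}$. For $0<\theta<1/2$ define
\[
M^+(\theta):=\max_{k\ge0}U^{\frac12+\theta}(k)-U^{\frac12+\theta}(0),\qquad
M^-(\theta):=\max_{k\le0}U^{\frac12-\theta}(k)-U^{\frac12-\theta}(0).
\]
Each is the maximum of a random walk whose steps have mean at most $-2\theta$.

\begin{proposition}\label{prop:ballot}
Let $\theta_j:=2^{-j}$. For all $q\ge2$ and $m_2,\dots,m_q\ge0$,
\[
\P\big(M^+(\theta_j)\vee M^-(\theta_j)\le m_j\text{ for }2\le j\le q\big)\le C\,4^{-q}\exp\Big(2\sum_{j=2}^q\theta_jm_j\Big).
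\]
\end{proposition}

\begin{proof}
{\bfseries Step 1: The left maxima.} Iterating (B1) along row $1$ gives
\[
2\big(J^b_{(0,1)}-W_{(0,1)}\big)=\max_{k\le0}\sum_{i=k+1}^0\big(2W_{(i-1,1)}-2I^b_{(i,0)}\big).
\]
The map $D$ commutes with scaling. So by (B3) the sequences $2I^{1-2\theta_j}$ on row $0$ have the same joint law as the sequences $I^{1/2-\theta_j}$. Also, $2W$ on row $1$ is an independent $\frac12$-sequence. Therefore
\[
\big(M^-(\theta_j)\big)_{2\le j\le q}\ \overset{d}{=}\ \big(2J_v^{1-2\theta_j}-2W_v\big)_{2\le j\le q}.
\]
Set $M^-(\theta_1):=0$. By (B2), the differences $M^-(\theta_j)-M^-(\theta_{j-1})$ are independent. The variable $2J_v^{1-2\theta_j}$ has rate $\theta_j$, and $2W_v$ has rate $\theta_1$. Dividing Laplace transforms, we see that the $j$th difference is zero with probability $1/2$ and is otherwise exponential of rate $\theta_j$. It is thus at most $m$ with probability at most $(1+\theta_jm)/2$. Hence, for $z\ge0$,
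\begin{equation}\label{eq:oneside}
\begin{split}
\P\big(M^-(\theta_j)\le m_j+z\text{ for }2\le j\le q\big)
&\le2^{1-q}\prod_{j=2}^q(1+\theta_jm_j)(1+\theta_jz)\\
&\le 2^{1-q}\,\e^{\sum_j\theta_jm_j}\,(1+z/4)\,\e^{z/4}.
\end{split}
\end{equation}

{\bfseries Step 2: The right maxima.} For $a=\frac12+\theta$ put
\[
V^a(l):=H^a(0,l)+G(1,l),\qquad M^{\downarrow}(\theta):=\max_{l\le0}V^a(l)-V^a(0).
\]
By reflection in the diagonal, the process $M^\downarrow$ has the law of $M^-$. Given $l\le0$, follow the maximizers in \eqref{eq:G} from $(1,l)$ until the path steps from some $(k,0)$ to $(k,1)$. Here $k\ge1$. If $w$ is the weight of this path up to $(k,0)$, then $G(1,l)=w+G(k,1)$ and $H^a(k,0)\ge H^a(0,l)+w$. So $V^a(l)\le U^a(k)$, and
\[
M^\downarrow(\theta)\le M^+(\theta)+\Delta,\qquad \Delta:=G(0,1)-G(1,0).
\]
The increments of $G$ along $(0,1),(1,1),(1,0),(1,-1),\dots$ are independent of each other and of the weights at sites $\le(0,0)$. Hence $\Delta$ is independent of the process $M^\downarrow$, and $|\Delta|$ is exponential of rate $1/2$. Apply \eqref{eq:oneside} to $M^\downarrow$ with $z=|\Delta|$ and integrate over $\Delta$. This gives
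\[
\P\big(M^+(\theta_j)\le m_j\text{ for }2\le j\le q\big)\le C\,2^{-q}\,\e^{\sum_j\theta_jm_j}.
\]

{\bfseries Step 3: Independence.} The variables $M^+(\theta_j)$ are functions of the futures of $S$ and of the sequences $I^{1/2+\theta_j}$. The variables $M^-(\theta_j)$ are functions of the pasts of $S$ and of the sequences $I^{1/2-\theta_j}$. By Lemma~\ref{lem:indep} the two families are independent, so the bounds multiply.
\end{proof}

\section{Paths of small deficit}\label{sec:deficit}

The \emph{deficit} of a step from $u$ to $u'$ is $G(u)-W_u-G(u')$. It is nonnegative by \eqref{eq:G}. The deficit $d(\pi)$ of a path is the sum over its steps. For $0<\mu\le1$, call an edge \emph{$\mu$-accessible} if it is the last step of a path with $\lfloor\mu^{-3/2}\rfloor$ steps whose last $r$ steps have total deficit at most $\mu r$, for every $r\le\mu^{-3/2}$. For $\mu>1$ every edge is declared $\mu$-accessible. Our central estimate is the following.

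\begin{proposition}\label{prop:access}
For every $\mu>0$, a given edge is $\mu$-accessible with probability at most $C\mu\,\ell(\mu)$.
\end{proposition}

By translation and reflection it suffices to treat the edge $f$ from $0=(0,0)$ to $(0,1)$. We first compare deficits with the maxima $M^\pm$ at one scale.

\begin{lemma}\label{lem:cross}
Let $\theta=2^{-j}$ with $j\ge2$, let $r$ be a positive integer multiple of $\theta^{-3}$, and put $t:=\theta^2r/512$. Outside an event of probability at most $Cr^2\e^{-c\theta^3r}$, every path $\pi$ with $r+1$ steps, last step $f$ and $d(\pi)\le t$ satisfies
\[
d(\pi)\ge M^+(\theta)\vee M^-(\theta).
\]
\end{lemma}

\begin{proof}
Write $u_x:=(-r/2+x,-r/2-x)$. For $a=\frac12\pm\theta$ put $\beta_a:=1/a-1/(1-a)$, so that $\mp\beta_a\ge8\theta$. We claim that, outside an event of probability $Cr\e^{-c\theta^3r}$, for both values of $a$,
\begin{align}
T(u_x,0)&\le2r-x^2/r+t &&(|x|\le r/2),\label{eq:R1}\\
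T(u_x,0)-W_{u_x}&\ge2r-4x^2/r-t &&(|x|\le r/4),\label{eq:R2}\\
|G(u_x)-G(u_0)|&\le t+x^2/(2r) &&(|x|\le r/2),\label{eq:R3}\\
|H^a(u_x)-H^a(u_0)-\beta_ax|&\le t+x^2/(2r) &&(|x|\le r/2).\label{eq:R4}
\end{align}
For $|x|\le0.49r$, the first two bounds follow from \eqref{eq:LR}, applied to $T(u_x,0)$ and $T(u_x+e_1,0)$, together with
\[
2r-4x^2/r\le r+\sqrt{r^2-4x^2}\le2r-2x^2/r .
\]
For larger $|x|$, enlarge the rectangle to one with sides $r/100+O(1)$ and $r+1$. Its passage time is below $7r/4$ with probability $1-C\e^{-cr}$, which gives \eqref{eq:R1}. The left sides of \eqref{eq:R3} and \eqref{eq:R4} involve centered sums of $|x|$ independent differences of exponentials. Their right side $s$ satisfies $s\ge t$ and $s\ge c\theta|x|$, so that $\min\{s,s^2/|x|\}\ge c\theta^3r$. Bernstein's inequality finishes the proof of the claim.

{\bfseries Step 1: The path starts near the diagonal.} Let $u_x$ be the first vertex of $\pi$. We have $d(\pi)\ge G(u_x)-G(0,1)-T(u_x,0)$, while \eqref{eq:G} gives $G(u_0)-G(0,1)\ge T(u_0,0)$. Thus
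\[
t\ge d(\pi)\ge G(u_x)-G(u_0)+T(u_0,0)-T(u_x,0)\ge x^2/(2r)-3t .
\]
It follows that $|x|\le\theta r/8$.

{\bfseries Step 2: The geodesics do not.} Let $a=\frac12+\theta$. The $a$-geodesic from $0$ passes through a point $u_x$ that maximizes
\[
g(x):=H^a(u_x)-H^a(u_0)+T(u_x,0)-W_{u_x}-2r .
\]
By \eqref{eq:R2} and \eqref{eq:R4}, $g(-\theta r)\ge|\beta_a|\theta r-\frac92\theta^2r-2t$. By \eqref{eq:R1} and \eqref{eq:R4}, $g(x)\le\frac14|\beta_a|\theta r+2t$ for $x\ge-\theta r/4$. The first bound is the larger, so the maximizer has $x<-\theta r/4$. In the same way it has $x>\theta r/4$ when $a=\frac12-\theta$.

Now translate this statement and take a union bound. Outside an event of probability $Cr^2\e^{-c\theta^3r}$, for all $|k|\le\theta r/8$ the $(\frac12\pm\theta)$-geodesic from $(k,-k)$ passes through a point $u_x$ with $\mp x>\theta r/8$. Moreover, by Chernoff's bound, the maxima defining $M^\pm(\theta)$ are attained at $|k|\le\theta r/8$ outside an event of probability $C\theta^{-2}\e^{-c\theta^3r}$. We discard these events too.

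{\bfseries Step 3: Crossing.} Let $a=\frac12+\theta$ and let $k\ge0$ attain $M^+(\theta)$. The $a$-geodesic from $(k,0)$ visits a point $(i,-i)$ with $0\le i\le k$. There it is weakly to the right of $\pi$ and weakly to the left of the $a$-geodesic from $(k,-k)$, which it cannot cross. By Steps 1 and 2 it is strictly to the left of $\pi$ on the antidiagonal of the points $u_x$. So it meets $\pi$ at some vertex $w\le0$.

Let $a=\frac12-\theta$ and let $k\le0$ attain $M^-(\theta)$. On its own antidiagonal, $(k,0)$ is weakly to the left of $\pi$ and weakly to the right of the $a$-geodesic from $(k,-k)$. Again the $a$-geodesic from $(k,0)$ meets $\pi$ at some vertex $w\le0$.

In either case put $\Gamma:=G(w)+H^a(w)-W_w$. By (B1), a path from $w$ to $(i,0)$ has weight at most $H^a(i,0)-H^a(w)+W_w$, with equality for an $a$-geodesic. After the step to $(i,1)$ is added, its deficit is therefore at least $\Gamma-U^a(i)$, with equality for an $a$-geodesic. For $\pi$ this gives $d(\pi)\ge\Gamma-U^a(0)$. For the geodesic it gives $\Gamma-U^a(k)\ge0$. Hence $d(\pi)\ge U^a(k)-U^a(0)$, which is the required maximum.
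\end{proof}

\begin{proof}[{\bf Proof of Proposition~\ref{prop:access}}]
Fix an integer $K$ with $cK\ge5$, where $c$ is the constant of Lemma~\ref{lem:cross}. We may assume that $\mu$ is smaller than any given absolute constant. Put $L:=\lceil\log(1/\mu)\rceil$, and let $q$ be the largest integer with $4^{-q}\ge\mu L$. For $2\le j\le q$ let
\[
r_j:=KL\,8^j,\qquad m_j:=2\mu r_j .
\]
For small $\mu$ we have $q\ge2$, $L\ge1024$ and $r_q+1\le KL^{-1/2}\mu^{-3/2}+1\le\mu^{-3/2}$. In particular $m_j\le\theta_j^2r_j/512$.

Suppose that $f$ is $\mu$-accessible. The last $r_j+1$ steps of the corresponding path have deficit at most $m_j$. By Lemma~\ref{lem:cross}, $M^+(\theta_j)\vee M^-(\theta_j)\le m_j$ for all $2\le j\le q$, except on an event of probability at most $Cq\mu^{-3}\e^{-cKL}\le C\mu$. Finally,
\[
\sum_{j=2}^q\theta_jm_j=2\mu KL\sum_{j=2}^q4^j\le3K .
\]
So Proposition~\ref{prop:ballot} bounds the remaining probability by $C4^{-q}\le4C\mu L$.
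\end{proof}

\section{Perturbed last passage percolation below the threshold}\label{sec:stable}

We first treat deterministic additions to the waiting times.

\begin{proposition}\label{prop:LT}
For every deterministic array $h\ge0$ and every $n$,
\[
\E\max_{\pi\in\Pi_n}\big[W(\pi)+h(\pi)\big]\le2n+2n^{1/3}+C\sum_vh_v^2\,\ell(h_v)^3 .
\]
\end{proposition}

\begin{proof}
Extend each $\pi=(\pi_1,\dots,\pi_n)\in\Pi_n$ by a step of zero deficit to a vertex $\pi_{n+1}$. The sums $W(\pi)$ and $h(\pi)$ still run over the first $n$ vertices. Let $d_t$ be the deficit of the step from $\pi_t$ to $\pi_{t+1}$.

{\bfseries Step 1: Gain against deficit.} We show that
\begin{equation}\label{eq:hardy}
\E\max_{\pi\in\Pi_n}\big[h(\pi)-d(\pi)\big]\le3n^{1/3}+C\sum_vh_v^2\,\ell(h_v)^3 .
\end{equation}
Say that $v$ has level $k\ge1$ if $2^{-k}<h_v\le2^{1-k}$, and put $\mu_k:=4k^22^{-k}$. Call $v$ \emph{marked} if $h_v>1$, or if $v$ has level $k$ and one of the two edges leaving $v$ is $\mu_k$-accessible. By Proposition~\ref{prop:access},
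\begin{equation}\label{eq:marked}
\E\sum_{v\text{ marked}}h_v\le C\sum_vh_v^2\,\ell(h_v)^3 .
\end{equation}

Fix $\pi$. The times $t$ with $h_{\pi_t}\le t^{-2/3}$ contribute at most $3n^{1/3}$ to $h(\pi)$. Let $B_k$ be the set of the other times at which $\pi_t$ is unmarked and has level $k$. For $t\in B_k$ we have $\mu_k>t^{-2/3}$, so $\pi$ has more than $\mu_k^{-3/2}$ steps up to $\pi_{t+1}$. The last of these is not $\mu_k$-accessible. Hence there is an interval $\{t-r+1,\dots,t\}\subset\{1,\dots,n\}$ with
\[
d_{t-r+1}+\dots+d_t>\mu_kr .
\]
Take this interval for the largest $t\in B_k$, then for the largest $t\in B_k$ not yet covered, and so on. The intervals obtained are disjoint and cover $B_k$. Therefore $|B_k|\le d(\pi)/\mu_k$. The sets $B_k$ together contribute to $h(\pi)$ at most
\[
\sum_{k\ge1}2^{1-k}\,\frac{d(\pi)}{\mu_k}=d(\pi)\sum_{k\ge1}\frac1{2k^2}\le d(\pi).
\]
All remaining vertices of $\pi$ are marked, so \eqref{eq:hardy} follows from \eqref{eq:marked}.

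{\bfseries Step 2: Deficit against weight.} Normalize $G$ to vanish at $(n+1,1)$. On the antidiagonal $\{i+j=n+2\}$, the function $G$ is then a two-sided random walk with symmetric steps. It is independent of the weights with $i+j\le n+1$. By \eqref{eq:G},
\[
G(1,1)=\max\big[W(\pi)+G(z)\big],
\]
where $\pi\in\Pi_n$ and $z\in\{\pi_n+e_1,\pi_n+e_2\}$. Let $G^*$ be the same maximum with $-G(z)$ in place of $G(z)$. By symmetry, $\E G^*=\E G(1,1)=2n$. For every $\pi$,
\[
d(\pi)=G(1,1)-G(\pi_{n+1})-W(\pi)\le G(1,1)+G^*-2W(\pi).
\]
Consequently
\[
W(\pi)+h(\pi)\le\tfrac12\big(G(1,1)+G^*\big)+\tfrac12\big(2h(\pi)-d(\pi)\big).
\]
It remains to apply \eqref{eq:hardy} to $2h$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:stable}}]
We may assume $\cE>0$. Put $h_v:=2\eps_v\ell(\eps_v)$ and $Y_v:=\eps_v(W_v-\ell(\eps_v))_+$, both being zero if $\eps_v=0$. Since $\ell\ge1$ and $\ell$ is decreasing,
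\[
|\tilde W_v-W_v|\le h_v+Y_v,\qquad \E Y_v\le\eps_v^2,\qquad \sum_vh_v^2\,\ell(h_v)^3\le4\cE .
\]
Fix one of the two geometries. For real $\lambda$, let $\tau(\lambda)$ be the last passage time of length $2N$ in the array $W+\lambda h$. This is a convex function of $\lambda$. So, for $\lambda\ge1$,
\[
\tau(0)-\tau(-1)\le\tau(1)-\tau(0)\le\frac{\tau(\lambda)-\tau(0)}{\lambda}.
\]
As $\tau(-1)-\sum_vY_v\le\tilde\tau_{2N}\le\tau(1)+\sum_vY_v$, we obtain
\[
\E\,|\tilde\tau_{2N}-\tau_{2N}|\le\cE+\frac{\E\tau(\lambda)-\E\tau(0)}{\lambda}.
\]
Proposition~\ref{prop:LT} gives $\E\tau(\lambda)\le4N+CN^{1/3}+C\lambda^2\cE$. In both geometries $\tau(0)\ge T((1,1),(N,N))$, so \eqref{eq:LR} gives $\E\tau(0)\ge4N-CN^{1/3}$. Therefore
\[
\E\,|\tilde\tau_{2N}-\tau_{2N}|\le C\big(\lambda\cE+N^{1/3}/\lambda\big).
\]
The choice $\lambda=\max\{1,N^{1/6}\cE^{-1/2}\}$ proves \eqref{eq:main}. If $\cE=o(N^{1/3})$, the right side of \eqref{eq:main} is $o(N^{1/3})$, and \eqref{eq:flat} and \eqref{eq:half} carry over to $\tilde W$.
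\end{proof}

The same proof gives \eqref{eq:main} for any set of endpoints on the line that contains $(N,N+1)$, and so for the point-to-point model too.

\begin{proof}[{\bf Proof of Theorem~\ref{thm:dual}}]
Let $\Sigma:=\sum_vp_v^2\,\ell(p_v)^{-3}$. For $0<\delta<1$ take $h_v:=\delta p_v\ell(p_v)^{-3}$. Then $\E h(\pi)=\delta\Sigma$ and $\ell(h_v)\le C\ell(\delta)\ell(p_v)$. Proposition~\ref{prop:LT} gives
\[
\E W(\pi)+\delta\Sigma\le2n+2n^{1/3}+C\delta^2\ell(\delta)^3\,\Sigma .
\]
For a small absolute $\delta$ the last term is at most $\delta\Sigma/2$.
\end{proof}

\section{Perturbed last passage percolation at the threshold}\label{sec:examples}

We realize the perturbed array as $\tilde W_v=(1+\delta_N)W_v$ on $S_N$ and $\tilde W_v=W_v$ elsewhere. We need one more published estimate, \cite[Thm.~4.2(iii)]{BGZ21}, which goes back to \cite{BSS14}. For a suitable absolute constant $A$, let $T_m^{\rm str}$ be the largest weight of a path from $(1,1)$ to $(m,m)$ inside the strip $|i-j|\le Am^{2/3}$. Then
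\begin{equation}\label{eq:strip}
\P\big(T^{\rm str}_m\le4m-xm^{1/3}\big)\le A\,\e^{-x/A},\qquad x\ge0 .
\end{equation}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:examples}}]
{\bfseries Part (i): A chain of narrow strips.} By \eqref{eq:strip}, the variables $(4m-T_m^{\rm str})_+/m^{1/3}$ have uniformly bounded second moments. Choose $A_0\ge1$ so that their means are at most $A_0-1$. For a constant $\sigma>0$ put
\[
m:=\big\lceil(A_0/\delta_N)^{3/2}\big\rceil,\qquad q:=\big\lfloor\sigma(N/m)^{1/3}\big\rfloor .
\]
Our assumption gives $m=o(N)$. Hence $q\to\infty$, $qm=o(N)$ and $qm^{1/3}\sim\sigma N^{1/3}$. Let
\[
S_N:=\big\{(i,j)\colon1\le i,j\le qm,\ |i-j|\le Am^{2/3}\big\}.
\]
Then $|S_N|\le(2A+1)\sigma N^{1/3}m^{4/3}$, which is at most $cN^{1/3}/\delta_N^2$ if $\sigma$ is small enough in terms of $c$.

Cross each of the $q$ diagonal squares $\{sm+1,\dots,sm+m\}^2$, $0\le s<q$, from corner to corner by the best path inside the strip, and join these paths. By Chebyshev's inequality, with probability tending to one their total weight in $\tilde W$ is at least
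\[
(1+\delta_N)\,q\,(4m-A_0m^{1/3})\ge4qm+q\,(4\delta_Nm-2A_0m^{1/3})\ge4qm+qm^{1/3}.
\]
Continue optimally from $(qm+1,qm+1)$. In either geometry, the rest of the path has a weight distributed as $\tau_{2(N-qm)}$. Let $F(r)$ be the right side of \eqref{eq:flat} or \eqref{eq:half}, according to the geometry. We conclude that
\[
\limsup_{N\to\infty}\P\big(\tilde\tau_{2N}\le4N+rN^{1/3}\big)\le F(r-\sigma).
\]
For some $r$ this is strictly smaller than $F(r)$.

{\bfseries Part (ii): A short attracting segment.} Choose $\delta_N\to\infty$ so slowly that $\delta_N\le\log N$ and $2\delta_N^{3/2}\le\omega_N$ for large $N$. Put $q:=\lfloor N^{1/3}\delta_N^{-1/2}\rfloor$ and
\[
S_N:=\big\{(i,i),(i,i+1)\colon N-q<i\le N\big\}.
\]
This is a path with $2q$ vertices ending at $(N,N+1)$, and $|S_N|\delta_N^2\le\omega_NN^{1/3}$. The total added weight $V:=\delta_NW(S_N)$ has mean $2q\delta_N\gg N^{1/3}$ and variance $2q\delta_N^2=o(N^{2/3})$.

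Write $T_M:=T((1,1),(M,M))$. A path in $\Pi_{2N}$ that meets $S_N$ ends at a point $\le(N+q,N+q)$. On the other hand, a path to $(N-q,N-q)$ can be continued through all of $S_N$. So in both geometries
\[
T_{N-q}+V\le\tilde\tau_{2N}\le\max\big\{\tau^{\fl}_{2N},\,T_{N+q}+V\big\}.
\]
By \cite[Thm.~1.6]{J00}, $(T_M-4M)/(2^{4/3}M^{1/3})$ converges in law to the GUE distribution. Together with \eqref{eq:flat}, this shows that the second entry of the maximum is the larger one with probability tending to one. Since $q=o(N^{1/3})$, both bounds have the GUE limit when centered at $b_N:=4N+2q\delta_N$ and divided by $2^{4/3}N^{1/3}$.
\end{proof}

\begin{proof}[{\bf Proof of Corollary~\ref{cor:lp}}]
Take $\tilde W_v=(1+\eps_v)W_v$. If $p<2$, then $x^2\ell(x)^5\le C_px^p$ on $[0,1]$, and Theorem~\ref{thm:stable} applies directly.

If $p\ge2$, choose $\eta_N\to0$, with $\eta_N\ge1/\log N$, such that
\[
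\sum_v|\eps_v|^p\le\eta_N^p\,N^{(5-2p)/3}/\log^5N .
\]
First change only the sites with $|\eps_v|>\eta_NN^{-2/3}$. For these,
\[
\cE\le C(\log N)^5\,(\eta_NN^{-2/3})^{2-p}\sum_v|\eps_v|^p\le C\eta_N^2N^{1/3},
\]
so the limits persist by Theorem~\ref{thm:stable}. Changing the other sites multiplies the passage time by a factor within $\eta_NN^{-2/3}$ of one. As the passage time is of order $N$, this moves it by $o(N^{1/3})$ in probability.

For the last two claims we use Theorem~\ref{thm:examples}(i). With $\delta_N=1$, the limits fail while $\sum_v|\eps_v|^p\le cN^{1/3}$. With $\delta_N=N^{-2/3}\log N$, they fail while $\sum_v|\eps_v|^p\le N^{(5-2p)/3}(\log N)^{p-2}$.
\end{proof}

\end{document}
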